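# Reduction of filtered synaptic noise to noiseless dynamics: determinant formulas for the first passage of the leaky integrate-and-fire neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve in closed form the first-passage problem of a leaky integrate-and-fire neuron with exponential synapses, for any synaptic time constant $\tau_s$ different from the membrane time constant $\tau$ and any threshold above rest. The input consists of $m$ excitatory Poisson trains with arbitrary weights. Each has rate $1/\max(\tau,\tau_s)$ and a particular amplitude law, which becomes exponential as $\tau_s\to0$. Every train is created from the noiseless dynamics by one ladder operator. The escape rate is then given by the leading zero of an $m\times m$ Wronskian of elementary integrals. Determinants also give the Laplace transform of the passage time, its linear response at every frequency, and the transfer function of the neuron whose voltage and current are both reset. Letting $m\to\infty$ yields explicit limit formulas for Gaussian colored noise at every threshold, without an expansion in $\tau_s/\tau$.

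## I. Introduction

Schuecker, Diesmann and Helias [1,2] treat the leaky integrate-and-fire (LIF) neuron with colored noise in two steps. They replace the color of the noise by a modified boundary condition, to first order in $k=\sqrt{\tau_s/\tau}$, building on [3,4]. They then solve the remaining white-noise problem with the ladder operators of the harmonic oscillator. Here we show that a larger family of ladder operators removes the noise altogether, at finite $k$ and in the presence of the threshold.

For white noise the passage time has a classical expression in parabolic cylinder functions [5]. Closed forms are also known for unfiltered shot noise with exponential amplitudes [6] and for two-state noise [7]. For synaptic filtering the literature offers fast- and slow-noise expansions [3,4,8], a Fredholm equation that is solved numerically [9], and level-crossing approximations [10]. The Gaussian problem is the first-passage problem of the Brownian oscillator, which goes back to Wang and Uhlenbeck [11]. The classical exact solutions have no restoring force [12,13], and recent work on the oscillator computes the escape rate by numerical diagonalization [14].

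We first solve the problem for the finite-amplitude Poisson input defined in Section II A. Theorem 1 gives the first-passage law, Theorem 2 the escape rate, and Theorem 3 the linear response. Theorem 4 passes to the Gaussian model of [1]. Its simplest consequence reads as follows. Let $a<b$ be the two rates $1/\tau$ and $1/\tau_s$, let the threshold lie $\zeta\in\mathbb R$ standard deviations above the mean of the free voltage, and put

$$E(y)=\int_{-\infty}^{\infty}\exp\Big(-\lambda t+y\,\frac{be^{-at}-ae^{-bt}}{b-a}\Big)\,dt ,$$

continued analytically in $\lambda$. The escape rate for Gaussian colored noise is $\lim_{m\to\infty}\Lambda_m$, where $-\Lambda_m$ is the largest real zero in $\lambda$ of

$$\prod_{\substack{i,j\ge0\\ ia+jb<ma}}(\lambda+ia+jb)\;\det\big[(y\partial_y)^{i+j}E(y)\big]_{i,j=0}^{m-1}\qquad\text{at }y=m+\zeta\sqrt m. \tag{1}$$

Several ingredients have one-dimensional precedents. Wronskians arise from iterated first-order intertwining operators as in the Darboux–Crum transformation [15]. Martingales for jump-driven Ornstein–Uhlenbeck processes are obtained in [16] by dividing out the stationary Laplace transform. Exponential jumps reduce first passage to a finite linear system in [17].

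## II. Reduction to the noiseless neuron

### A. The model

The voltage and the synaptic current obey

$$\tau\dot V=-V+I+\mu_0,\qquad \tau_s\dot I=-I+\tau\tau_s\sum_n y_n\,\delta(t-t_n).$$

Let $a<b$ be the rates $1/\tau,\,1/\tau_s$ in increasing order, and set $\gamma=a+b$, $\kappa=ab$. The state is $z=(x,v)$ with $x=V-\mu_0$ and $v=\dot x$. It satisfies

$$\ddot x+\gamma\dot x+\kappa x=\sum_n y_n\,\delta(t-t_n).$$

Without input, the trajectory starting at $z$ is $x(t;z)=H(t)x+G(t)v$, where

$$G(t)=\frac{e^{-at}-e^{-bt}}{b-a},\qquad H(t)=\frac{be^{-at}-ae^{-bt}}{b-a}.$$

We use these functions for all real $t$. They satisfy

$$H'=-\kappa G,\qquad H-\gamma G=G',\qquad H-aG=G'+bG=e^{-at}. \tag{2}$$

The input consists of $m\ge1$ independent Poisson trains, each of rate $a$. The amplitudes of train $i$ are independent copies of $w_iY$. The weights $w_i>0$ are arbitrary, and

$$Y=(b-a)\,S^{-a/(b-a)},$$

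where $S$ is the positive stable variable with $\mathbb E e^{-uS}=\exp(-u^{a/b})$. This power of $S$ appears in Kanter's representation of stable laws [18]. Appendix A shows that $Y$ has a density and a finite exponential moment, and that

$$\mathbb E\,e^{G(t)Y}=\frac{e^{-at}}{G'(t)}\quad(t\le0),\qquad a\,\mathbb EY=\kappa,\qquad a\,\mathbb EY^2=2\gamma\kappa. \tag{3}$$

The generator of the process is $L=L_0+\sum_i\mathcal J_i$, with

$$L_0=v\partial_x-(\gamma v+\kappa x)\partial_v,\qquad \mathcal J_iq=a\,\mathbb E\big[q(x,v+w_iY)-q(x,v)\big].$$

Fix a threshold $\theta>0$. Put $\Omega=\{x<\theta\}$ and $T=\inf\{t>0:x_t\ge\theta\}$. For a smooth function $f$ on $\mathbb R$ we seek

$$R_\lambda f(z)=\mathbb E_z\int_0^Te^{-\lambda t}f(x_t)\,dt .$$

The case $W_\lambda=R_\lambda1$ gives the passage time through $\mathbb E_ze^{-\lambda T}=1-\lambda W_\lambda(z)$.

If $x(t;z)\ge0$ for all $t\ge0$, then $\mathbb P_z(T>t)\le\mathbb P_0(T>t)$. Every state reachable from rest has this property. Hence $\mathbb P_0(T>t)$ is submultiplicative, and the escape rate

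$$\Lambda=-\lim_{t\to\infty}t^{-1}\log\mathbb P_0(T>t)$$

exists. It is positive, because a single large input causes a crossing. For small $\epsilon$ no crossing occurs if every unit time interval contains at most one input, of amplitude below $\epsilon$. This event has probability greater than $e^{-ma}$ per interval. Thus

$$0<\Lambda<ma. \tag{4}$$

### B. Ladder operators: a heuristic argument

The usual lowering operator $\partial_x-a\partial_v$ turns $L_0$ into $L_0-a$. We look for an operator that turns $L_0$ into $L_0$ plus a jump term. To respect the threshold it should be local in $x$, and nonlocal in $v$ only towards larger velocities, because a state that is about to cross remains so when $v$ is increased. For the ansatz $\varphi(\partial_v)-\partial_x$ we find

$$\big[\varphi(\partial_v)-\partial_x,\;L_0\big]=\varphi'(\partial_v)(\partial_x-\gamma\partial_v)+\kappa\partial_v .$$

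This equals $-\varphi'(\partial_v)$ times the ansatz if

$$\varphi'(p)\big(\varphi(p)-\gamma p\big)=-\kappa p. \tag{5}$$

By (2), the noiseless trajectory $p=G(t)$, $\varphi=H(t)$ solves (5). The law of $Y$ is chosen so that $-\varphi'(\partial_v)$ is its jump generator.

### C. Ladder operators: a formal derivation

Let $\Upsilon$ be uniform on $(0,1)$ and independent of $Y$. Define

$$\mathcal S_iq=\mathbb E\,q(x,v+w_i\Upsilon Y),\qquad A_i=1-w_i(\partial_x-a\partial_v)-aw_i\partial_v\mathcal S_i,\qquad A=A_1\cdots A_m. \tag{6}$$

We let these operators act on finite sums of distributional derivatives of locally bounded functions on $\Omega$ that grow at most polynomially as $v\to+\infty$, locally uniformly in $x$. On this class all $A_i$ and $\mathcal J_j$ commute. Their nonlocal parts are convolutions with measures on a half-line, so identities between them can be checked on Laplace transforms.

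In this sense $A_i=\varphi(w_i\partial_v)-w_i\partial_x$ and $\mathcal J_i=-\varphi'(w_i\partial_v)$, where

$$\varphi(p)=1+ap-a\,\mathbb E\frac{e^{pY}-1}{Y}.$$

Equations (2) and (3) give $\varphi'(G)=-\kappa G/G'=H'/G'$ for $t\le0$. Since $\varphi(0)=H(0)=1$,

$$\varphi(G(t))=H(t)\qquad(t\le0). \tag{7}$$

The function $G$ maps $(-\infty,0]$ onto itself, so (5) holds for all $p\le0$. The commutator of Section II B, with $w_i$ inserted, now gives $A_iL_0=(L_0+\mathcal J_i)A_i$.

Let $P(\partial_x)=\prod_i(1-w_i\partial_x)$, and let $\mathcal N$ be its $m$-dimensional null space. For $s>0$ and $t\le0$,

$$A\,e^{sx(t;z)}=\prod_i\big[\varphi(w_isG(t))-w_isH(t)\big]\,e^{sx(t;z)} .$$

By (7) the $i$-th factor vanishes at $s=1/w_i$. Differentiation in $s$ covers repeated weights. We have proved the following.

**Lemma 1.** *We have $AL_0=LA$. If $F$ depends only on $x$, then $AF=P(\partial_x)F$. If $F\in\mathcal N$ and $t\le0$, then $A$ annihilates the function $z\mapsto F(x(t;z))$.*

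## III. The first-passage law

### A. Particular and homogeneous solutions

Write $x(t;z)=\alpha e^{-at}-\beta e^{-bt}$, with $\alpha=(bx+v)/(b-a)$ and $\beta=(ax+v)/(b-a)$. When $\alpha,\beta>0$ the trajectory has a single peak, and

$$x(t;z)=h\,H(t-t_*).$$

The peak height $h>0$ and the peak time $t_*$ are smooth coordinates on this region. Since $\partial_xh=H(t_*)$ and $\partial_vh=G(t_*)$, (2) gives

$$(\partial_x-a\partial_v)h=e^{-at_*}. \tag{8}$$

The grazing trajectory $\Sigma=\{h=\theta,\ t_*>0\}$ meets every vertical line in $\Omega$ once. Above it lies the open set $\Omega_+$ of states whose noiseless trajectory crosses the threshold, at a time $T_0(z)$. Below it lies the open set $\Omega_-$, where we put $T_0=\infty$.

Assume for now that $\operatorname{Re}\lambda>0$. Let $F_1,\dots,F_m$ be a basis of $\mathcal N$; for distinct weights one may take $F_i=e^{x/w_i}$. Let $F_0$ solve

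$$P(\partial_x)F_0=f,\qquad F_0(\theta)=\dots=F_0^{(m-1)}(\theta)=0 .$$

For $1\le i\le m$ define

$$K_0(z)=\int_0^{T_0}e^{-\lambda t}F_0(x(t;z))\,dt,\qquad 
K_i(z)=\begin{cases}\displaystyle\int_0^\infty e^{-\lambda t}F_i(x(t;z))\,dt,&z\in\Omega_-,\\[2mm] \displaystyle-\int_{-\infty}^0e^{-\lambda t}F_i(x(t;z))\,dt,&z\in\Omega_+,\end{cases} \tag{9}$$

and, for $y>0$,

$$E_0(y)=\int_0^\infty e^{-\lambda t}F_0(yH(t))\,dt,\qquad E_i(y)=\int_{-\infty}^\infty e^{-\lambda t}F_i(yH(t))\,dt. \tag{10}$$

The integrands with $i\ge1$ decay doubly exponentially as $t\to-\infty$.

For constants $c_1,\dots,c_m$ put

$$q=K_0+\sum_ic_iK_i,\qquad F=F_0+\sum_ic_iF_i,\qquad J=E_0+\sum_ic_iE_i .$$

Off $\Sigma$ we have $(\lambda-L_0)q=F$, and Lemma 1 gives $AF=f$. Our candidate for $R_\lambda f$ is therefore $u=Aq$.

### B. Boundary condition at threshold

On $\Omega_+$ the operator $A$ uses only values in $\Omega_+$. Lemma 1 then gives $AK_i=0$ there for $i\ge1$.

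Because $F_0$ vanishes to order $m$ at $\theta$, derivatives of $K_0$ up to order $m$ can be taken under the integral without boundary terms. For $x$ in a bounded range they are $O(T_0)$ on $\Omega_+$, uniformly in $v$. The time $T_0$ decreases with $v$. Consequently

$$u(z)\to0\qquad\text{as }z\to(\theta,v),\ v>0, \tag{11}$$

whatever the constants $c_i$.

We also need a bound for large $v$. For $t\le0$ we have $|H|\le1+C|G|$. For bounded $x$ and large $v$ it follows that $x(t;z)\le C-v|G(t)|/2$. Hence all derivatives of $q$ up to order $m$ stay bounded as $v\to\infty$.

### C. Matching condition on the grazing trajectory

On $\Omega_-$ the function $q$ equals

$$Q(z)=\int_0^\infty e^{-\lambda t}F(x(t;z))\,dt,$$

which is smooth on the whole plane. On $\Omega_+$,

$$q=Q-e^{-\lambda t_*}\big[J(h)+r(h)\big],\qquad r(h)=\int_{t_h}^0e^{-\lambda t}F_0(hH(t))\,dt, \tag{12}$$

where $t_h<0$ solves $hH(t_h)=\theta$. The first $m$ derivatives of $r$ again have no boundary terms. They tend to zero as $h\downarrow\theta$, and so does $r$. We impose the $m$ conditions

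$$J(\theta)=J'(\theta)=\dots=J^{(m-1)}(\theta)=0. \tag{13}$$

Then $q\in C^{m-1}(\Omega)$, and its $m$-th derivatives extend continuously to $\Sigma$ from each side. By (12) and Section III B, all derivatives up to order $m$ are bounded on each set

$$B_C=\{-C\le x<\theta,\ v\ge-C\}.$$

It follows that $u=Aq$ is bounded on $B_C$ and continuous off $\Sigma$. The terms of $u$ that contain a factor $\mathcal S_i$ are continuous across $\Sigma$ as well, because $\Upsilon Y$ has a density.

Since $q$ is continuous, $(\lambda-L_0)q=F$ holds in distributions on $\Omega$. Lemma 1 gives $(\lambda-L)u=f$. In particular $L_0u$ is continuous off $\Sigma$, so $u$ is continuously differentiable along each noiseless trajectory off $\Sigma$.

Start the process at $z\in\Omega\setminus\Sigma$. The amplitudes have a density, so almost surely it never lands on $\Sigma$ and reaches the threshold with $v>0$. Inputs can only raise the later values of $x$ and $\beta$, so until $T$ the process stays in some $B_C$. Dynkin's formula for piecewise deterministic processes [19], together with (11), yields

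$$u(z)=\mathbb E_z\int_0^{T\wedge t}e^{-\lambda t'}f(x_{t'})\,dt'+e^{-\lambda t}\,\mathbb E_z\big[u(z_t);\,T>t\big]. \tag{14}$$

### D. Solvability condition

The determinant of the linear system (13) is the Wronskian

$$\mathcal D(\lambda)=\operatorname{Wr}(E_1,\dots,E_m)(\theta)=\det\big[E_i^{(n-1)}(\theta)\big]_{n,i=1}^m .$$

To locate its zeros we extend the construction to $\operatorname{Re}\lambda>-ma$. Let $\mathcal I$ be the set of pairs of nonnegative integers $(i,j)$ with $ia+jb<ma$. Taylor expansion gives, as $t\to\infty$,

$$F(x(t;z))=\sum_{\mathcal I}F_{ij}\,\alpha^i\beta^je^{-(ia+jb)t}+O(e^{-mat}),\qquad F_{ij}=\frac{(-1)^jF^{(i+j)}(0)}{i!\,j!}.$$

The estimate holds locally uniformly in $z$, with all derivatives. Redefine $Q$ as the Laplace integral of the remainder plus $\sum_{\mathcal I}\rho_{ij}\alpha^i\beta^j$. The $\rho_{ij}$ are new unknowns, subject to

$$(\lambda+ia+jb)\,\rho_{ij}=F_{ij}. \tag{15}$$

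Then $(\lambda-L_0)Q=F$ still holds. Set $q=Q$ on $\Omega_-$, keep (9) on $\Omega_+$, and put

$$J(y)=Q(y,0)+\sum_ic_i\int_{-\infty}^0e^{-\lambda t}F_i(yH(t))\,dt.$$

Equations (11), (12) and (14) remain valid with the same proofs. The square system (13), (15) for $(c,\rho)$ has coefficients holomorphic in $\operatorname{Re}\lambda>-ma$. Eliminating $\rho$ shows that its determinant is

$$\Delta(\lambda)=\mathcal D(\lambda)\prod_{\mathcal I}(\lambda+ia+jb). \tag{16}$$

**Lemma 2.** *If $\operatorname{Re}\lambda>-ma$ and $\Delta(\lambda)=0$, then $\operatorname{Re}\lambda\le-\Lambda$.*

*Proof.* Take $f=0$ and a nonzero solution $(c,\rho)$ of (13), (15).

We first show that the analytic function $J$ is not identically zero. If $c\ne0$, then $F(y)$ is asymptotic to a nonzero multiple of some $y^le^{y/w_i}$ as $y\to\infty$. Laplace's method at the maximum $t=0$ of $H$ gives $J(y)\sim F(y)\sqrt{2\pi w_i/(\kappa y)}$. If $c=0$, then $\rho_{ij}\neq0$ only when $ia+jb=-\lambda$. Since $a\ne b$, such pairs have distinct sums $i+j$, so $J$ is a nonzero polynomial.

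Let $n\ge m$ be the order of the zero of $J$ at $\theta$. On the region $\alpha,\beta>0$,

$$q+\int_{-\infty}^0e^{-\lambda t}F(x(t;z))\,dt=\mathbf 1_{\Omega_-}e^{-\lambda t_*}J(h).$$

The operator $A$ annihilates the integral, so $u$ is $A$ applied to the right side. Approach a point of $\Sigma$ with $x>0$ from $\Omega_-$. By (8), the purely differential part of $A$ contributes a nonzero constant times $(\theta-h)^{n-m}(1+o(1))$. A term containing some $\mathcal S_i$ is bounded by a constant times $(\theta-h)^{n-m}$ times the probability of a shift of size $O(\theta-h)$, and this probability tends to zero.

Hence $u(z)\ne0$ at some $z\in\Omega_-$ with $x,v>0$. At this point (14) gives

$$0<|u(z)|\le Ce^{-t\operatorname{Re}\lambda}\,\mathbb P_0(T>t)\qquad\text{for all }t,$$

which proves the claim. ∎

In particular, (13) has a unique solution when $\operatorname{Re}\lambda>0$. Letting $t\to\infty$ in (14) shows that $u=R_\lambda f$.

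We also need the value at the grazing state $(\theta,0)$. By (8) and (12), the limit of $u$ at a point of $\Sigma$ from below, minus its limit from above, is

$$e^{-(\lambda+ma)t_*}\,J^{(m)}(\theta)\prod_i(-w_i).$$

Now drive two states on opposite sides of $\Sigma$ with the same input. Their passage times have the same limit unless no input arrives before $t_*$, which has probability $e^{-mat_*}$. In that event one path stops at $t_*$ and the other continues from $(\theta,0)$. So the same difference equals $e^{-(\lambda+ma)t_*}R_\lambda f(\theta,0)$. Solving (13) by Cramer's rule, we obtain the first result.

**Theorem 1.** *For the model of Section II A, let $\operatorname{Re}\lambda>0$, and let $K_i$ and $E_i$ be given by (9) and (10). Then $\mathcal D(\lambda)\ne0$, and on $\Omega\setminus\Sigma$*

$$R_\lambda f=\frac1{\mathcal D(\lambda)}\;A\,\det\begin{pmatrix}K_0&K_1&\cdots&K_m\\ E_0(\theta)&E_1(\theta)&\cdots&E_m(\theta)\\ \vdots&\vdots&&\vdots\\ E_0^{(m-1)}(\theta)&E_1^{(m-1)}(\theta)&\cdots&E_m^{(m-1)}(\theta)\end{pmatrix}. \tag{17}$$

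*At the grazing state,*

$$R_\lambda f(\theta,0)=\prod_i(-w_i)\;\frac{\operatorname{Wr}(E_1,\dots,E_m,E_0)(\theta)}{\operatorname{Wr}(E_1,\dots,E_m)(\theta)}. \tag{18}$$

*For $f=1$ these formulas give the Laplace transform of the survival probability, and their limits as $\lambda\downarrow0$ give the mean first-passage time.*

### E. Escape rate

With the continuation of Section III D, the right side of (17) at $z=0$ and $f=1$ is holomorphic in $\operatorname{Re}\lambda>-ma$ away from the zeros of $\Delta$. The left side is the Laplace transform of the nonnegative function $\mathbb P_0(T>t)$. Such a transform is singular at its abscissa of convergence [20], which here is $-\Lambda$. By (4) this point lies in the half-plane of continuation, so $\Delta(-\Lambda)=0$. Lemma 2 excludes zeros further to the right.

**Theorem 2.** *For the model of Section II A, $-\Lambda$ is the largest real zero of the function $\Delta$ in (16). No complex zero has a larger real part.*

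## IV. Transfer function

### A. Modulation of the threshold

Fix the initial state $z$, and consider thresholds $\theta>\theta_z=\sup_{t\ge0}x(t;z)$, so that $z\in\Omega_-$. Replace $\theta$ by $\theta+\epsilon g(t)$, where $g$ is the real or imaginary part of $e^{pt}$ and $\operatorname{Re}p\le0$. We combine the two first-order responses into one complex quantity. Let $\operatorname{Re}\lambda\ge0$ and $\lambda'=\lambda-p$. The time integrals below converge on bounded ranges of $\theta$, because $\mathbb E_zT<\infty$.

Let $M_t=\max_{[0,t]}x$, attained at time $\hat t$. Two peaks almost surely have different heights, since an input with a continuous amplitude law lies between them. So on $\{M_t>\theta_z\}$ the time $\hat t$ is almost surely unique for almost every $t$. There,

$$\max_{[0,t]}(x-\epsilon g)=M_t-\epsilon g(\hat t)+o(\epsilon),$$

with remainder bounded by $2|\epsilon|$. Survival up to $t$ is the event that this maximum is below $\theta$. Hence the $\epsilon$-derivative of $W_\lambda(z)$, as a distribution in $\theta$, is the measure

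$$\mathfrak m(d\theta)=\int_0^\infty e^{-\lambda t}\,\mathbb E_z\big[e^{p\hat t};\,M_t\in d\theta\big]\,dt. \tag{19}$$

We split this measure according to whether $\hat t=t$ or $\hat t<t$. In the first case $x$ is rising through a new record, and we change variables from $t$ to $\theta$. In the second case $\hat t$ is a peak that sets a record, and the process restarts there from $(\theta,0)$. The strong Markov property gives

$$\mathfrak m(d\theta)=\mathbb E_z\big[e^{-\lambda'T}/v_T\big]\,d\theta+W_\lambda(\theta,0)\,\mathfrak s_{\lambda'}(d\theta). \tag{20}$$

Here $\mathfrak s_{\lambda'}(d\theta)$ is the expected number of record peaks with height in $d\theta$, a peak at time $t$ being weighted by $e^{-\lambda't}$.

### B. Density of record peaks

Take $\theta>\theta_1>\theta_z$, real $\lambda>0$, and a nonzero smooth $f\ge0$ supported in $(0,\theta_1)$. Apply the same splitting to $R_\lambda f$. The first contribution is now absent, so as measures in $\theta$,

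$$d\,R_\lambda f(z)=R_\lambda f(\theta,0)\,\mathfrak s_\lambda(d\theta),\qquad R_\lambda f(\theta,0)>0. \tag{21}$$

We compute the left side from Theorem 1. For this $f$, the function $F_0$ vanishes on $[\theta_1,\infty)$ and is independent of $\theta$. The one-sided expressions in (9) and the functions in (10) are then also independent of $\theta$. Since $q$ is continuous across $\Sigma$, its distributional derivative is $\partial_\theta q=\sum_i(\partial_\theta c_i)K_i$. Differentiating (13) gives

$$\sum_i(\partial_\theta c_i)E_i^{(n)}(\theta)=-\delta_{n,m-1}\,J^{(m)}(\theta),\qquad0\le n<m.$$

By (18), $R_\lambda f(\theta,0)=J^{(m)}(\theta)\prod_i(-w_i)$. Dividing by this factor in (21), we find $\mathfrak s_\lambda(d\theta)=s_\lambda(z)\,d\theta$, where

$$s_\lambda=A\sum_{i=1}^m\tilde c_iK_i,\qquad \sum_{i=1}^m\tilde c_iE_i^{(n)}(\theta)=-\frac{\delta_{n,m-1}}{\prod_i(-w_i)}\quad(0\le n<m). \tag{22}$$

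The derivatives in (22) are distributional, and those of order $m$ contain a delta function on $\Sigma$. The operators $\mathcal S_i$ spread it with densities that are continuous on $(0,\infty)$. Thus $s_\lambda(z)$ is continuous in $(\theta,z)$ for $z\in\Omega_-$, and the identity holds for each such $z$. By Lemma 2 and Section III D it extends analytically to $\operatorname{Re}\lambda\ge0$.

### C. Linear response

The first term of (20) depends only on $\lambda'$. We eliminate it by subtracting the case $p=0$ with Laplace variable $\lambda'$, for which $\mathfrak m(d\theta)=\partial_\theta W_{\lambda'}(z)\,d\theta$.

The difference quotients in $\epsilon$ converge in $L^1_{\rm loc}(d\theta)$, and not only as distributions. To see this, replace $g(\hat t)$ by a finitely valued approximation with uniform error $\eta$. This changes the quotients by $O(\eta)+o(1)$ in $L^1_{\rm loc}$. By (20) and (22), the measure $\int dt\,\mathbb P_z(M_t\in d\theta)$ has a density. The modified quotients are therefore finite sums of shrinking local averages of locally integrable functions, and these converge.

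**Theorem 3.** *For the model of Section II A, let the threshold be $\theta+\epsilon e^{pt}$, with $\operatorname{Re}p\le0$ and $\theta>\theta_z$. For $\operatorname{Re}\lambda\ge0$, the derivative of $W_\lambda(z)$ at $\epsilon=0$ exists in $L^1_{\rm loc}(d\theta)$ and equals $\mathcal R(\lambda,\lambda-p)$, where*

$$\mathcal R(\lambda,\lambda')=\partial_\theta W_{\lambda'}(z)+\big[W_\lambda(\theta,0)-W_{\lambda'}(\theta,0)\big]\,s_{\lambda'}(z). \tag{23}$$

*The terms on the right are given by (17), (18) and (22).*

Suppose now that each spike resets both voltage and current to the state $z$. The stationary firing rate is then $\nu_0=1/W_0(z)$. Add $\epsilon e^{i\omega t}$ to $\mu_0$. For a neuron that last fired at $t_0$, this is equivalent to lowering the threshold at time $t_0+t$ by

$$\epsilon\,e^{i\omega t_0}\,\frac{e^{i\omega t}-e^{-t/\tau}}{1+i\omega\tau}.$$

The transfer function $n(\omega)$ is defined by inserting $\nu(t)=\nu_0(1+\epsilon\,n(\omega)e^{i\omega t})$ into the renewal identity [21]

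$$\int_{-\infty}^t\nu(t_0)\,\mathbb P(\text{no spike in }(t_0,t]\mid\text{spike at }t_0)\,dt_0=1$$

and keeping the terms linear in $\epsilon$. Theorem 3, with $p=i\omega$ and $p=-1/\tau$, gives

$$n(\omega)=\frac{\mathcal R(i\omega,0)-\mathcal R(i\omega,\,i\omega+1/\tau)}{(1+i\omega\tau)\,W_{i\omega}(z)}. \tag{24}$$

There is no restriction on $\omega\tau_s$.

## V. Gaussian colored noise

### A. Diffusion limit

The model of [1] is $\tau\dot V=-V+I+\mu$ and $\tau_s\dot I=-I+\sigma\sqrt\tau\,\xi$, with unit white noise $\xi$. The variable $X=\sqrt{2(1+k^2)}\,(V-\mu)/\sigma$ has unit stationary variance and obeys

$$\ddot X+\gamma\dot X+\kappa X=\sqrt{2\gamma\kappa}\;\xi. \tag{25}$$

Let $\zeta\in\mathbb R$ be the threshold for $X$. In the Poisson model choose

$$w_1=\dots=w_m=1,\qquad \theta=m+\zeta\sqrt m,\qquad X^{(m)}=(x-m)/\sqrt m. \tag{26}$$

By (3), $X^{(m)}$ satisfies (25) with the noise replaced by the derivative of a centered compound Poisson process of the same variance. This process has rate $ma$ and jumps $Y/\sqrt m$. By the functional central limit theorem, $X^{(m)}$ converges in law to $X$, uniformly on bounded time intervals, when both start from the same state. The stationary versions converge too, because the contribution of the remote past is small in mean square, uniformly in $m$.

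A $C^1$ process whose one-point densities are bounded almost surely has no tangency to a given level (Bulinskaya's lemma [22]). Applied on compact subintervals of $(0,\infty)$, this shows that the passage times converge in law.

A continuous Gaussian process with nondegenerate increments attains its maximum over a compact interval at a single time [23]. So the pair consisting of $\hat t$ and the rescaled $M_t$ converges in law. For $\operatorname{Re}\lambda>0$, the rescaled measures (19) therefore converge weakly to their Gaussian counterpart. By the argument leading to (19), that counterpart is the Gaussian linear response.

### B. Convergence of the escape rate

Let $\Pi(t;\zeta)$ be the probability that the stationary solution of (25) stays below $\zeta$ on $[0,t]$. The covariance of this solution is positive, so Slepian's inequality [22] makes $\Pi$ supermultiplicative in $t$. The Gaussian escape rate

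$$\Lambda_\infty(\zeta)=-\lim_{t\to\infty}t^{-1}\log\Pi(t;\zeta)$$

therefore exists and is finite. By log-concavity of Gaussian measures it is convex in $\zeta$, hence continuous. Let $\Lambda_m$ be the escape rate of the model (26).

*Upper bound.* Let $\Pi_m(t)$ be the stationary survival probability in (26). Since $G\ge0$ on $[0,\infty)$, survival on any interval is a decreasing event of the Poisson input. Such events are positively correlated by the Harris inequality [24]. Thus

$$\mathbb P_0(T>nt)\ge\Pi_m(nt)\ge\Pi_m(t)^n .$$

Letting $n$, then $m$, then $t$ tend to infinity gives $\limsup\Lambda_m\le\Lambda_\infty(\zeta)$.

*Lower bound.* Fix $\epsilon\in(0,1)$ and divide $[0,n\ell]$ into $n$ blocks of large length $\ell$. In block $j$, write $X^{(m)}$ as the sum of two parts: the free relaxation of its initial state $Z_j$, and a solution $\tilde X_j$ started from zero. The $\tilde X_j$ are independent and identically distributed. Let $\tilde Z_j$ denote their final states.

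For large $\ell$, free relaxation over one block contracts by at least a factor $2$. Starting from rest means $|Z_0|=\sqrt m$, so

$$\sum_j|Z_j|\le2\sqrt m+2\sum_j|\tilde Z_j| .$$

Campbell's formula and the exponential moment of $Y$ give $\mathbb Ee^{2|\tilde Z_j|}\le C$, uniformly in $\ell$ and in large $m$.

After time $\epsilon\ell$ within block $j$, the relaxing part is bounded by $Ce^{-a\epsilon\ell}|Z_j|$. Call the block bad if this bound exceeds $\epsilon$. Survival through any other block requires $\tilde X_j\le\zeta+\epsilon$ on $[\epsilon\ell,\ell]$; let $\pi_m$ be the probability of this event. Distinguish whether at least $\epsilon n$ blocks are bad. Markov's inequality in the first case and a union bound in the second give

$$\mathbb P_0(T>n\ell)\le e^{2\sqrt m}\,C^n\exp\!\big(-n\epsilon^2e^{a\epsilon\ell}/C\big)+2^n\pi_m^{(1-\epsilon)n}. \tag{27}$$

In the Gaussian model, adding the relaxation of an independent stationary initial state to $\tilde X_j$ produces the stationary process. For large $\ell$, this addition is at most $\epsilon$ on $[\epsilon\ell,\ell]$ with probability at least $1/2$. Hence

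$$\limsup_{m\to\infty}\pi_m\le2\,\Pi\big((1-\epsilon)\ell;\,\zeta+3\epsilon\big).$$

Letting $n$, then $m$, then $\ell$ tend to infinity in (27) gives $\liminf\Lambda_m\ge(1-\epsilon)^2\Lambda_\infty(\zeta+3\epsilon)$. Finally let $\epsilon\downarrow0$.

### C. Hankel form

For unit weights we may take $F_i=(x\partial_x)^{i-1}e^x$. Then $E_i=(y\partial_y)^{i-1}E$, with $E$ as in the Introduction. Row operations turn $\mathcal D$ into $\theta^{-m(m-1)/2}$ times the determinant in (1). Together with Theorems 1–3, this proves the last result.

**Theorem 4.** *Consider the Gaussian model (25) with $\tau_s\ne\tau$ and any threshold $\zeta\in\mathbb R$.*

*(a) The escape rate is $\Lambda_\infty(\zeta)=\lim_{m\to\infty}\Lambda_m$, where $-\Lambda_m$ is the largest real zero of (1).*

*(b) Let the initial state be $(X_0,\dot X_0)$ with $X_0<\zeta$, and let $\operatorname{Re}\lambda>0$. The Laplace transform of the survival probability is the limit as $m\to\infty$ of (17), taken with $f=1$, the parameters (26), and $z=(m+\sqrt m\,X_0,\ \sqrt m\,\dot X_0)$.*

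*(c) For the same $\lambda$ and $z$, and $\operatorname{Re}p\le0$, the linear response of this transform to the threshold $\zeta+\epsilon e^{pt}$ is the limit of $\sqrt m\,\mathcal R(\lambda,\lambda-p)$. Both the response and the limit are understood as distributions in $\zeta\in(X_0,\infty)$.*

## VI. Example: $\tau=2\tau_s$

Take $a=1$ and $b=2$. The amplitude $Y$ is then twice the square of a standard normal variable. Substituting $s=\sqrt{2y}\,e^{-t}$ gives

$$E(y)=(2y)^{-\lambda/2}\int_0^\infty s^{\lambda-1}e^{\sqrt{2y}\,s-s^2/2}\,ds=(2y)^{-\lambda/2}\,\Gamma(\lambda)\,e^{y/2}\,U\big(\lambda-\tfrac12,-\sqrt{2y}\big).$$

Here $U$ is the parabolic cylinder function of the white-noise theory [1,5]. At this ratio of time constants, the determinant (1) is thus built entirely from white-noise solutions.

For a single train of weight $w$, Theorem 2 says that $\Lambda$ is the smallest positive root of

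$$U\big(-\Lambda-\tfrac12,\,-\sqrt{2\theta/w}\big)=0 .$$

This is exactly the escape rate of the white-noise neuron whose threshold lies $\sqrt{2\theta/w}$ standard deviations above its mean.

As a check, the root behaves as $\Lambda=1-2\sqrt{\theta/(\pi w)}+O(\theta)$ for small $\theta$. To this order it equals the rate $\mathbb P(wY/4>\theta)$ of those inputs that reach the threshold from rest on their own.

## VII. Discussion

The reduction in [1] replaces the boundary layer at threshold by a single effective condition, and so requires small $k$ and moderate frequencies. The operators (6) leave the half-range boundary condition intact. The only obstruction they create lies on the grazing trajectory, where $m$ input trains produce $m$ linear conditions. This is why finite determinants suffice at finite $\tau_s$ and at all frequencies.

The results have three limitations.

- At finite $m$ the input is excitatory, its total rate is an integer multiple of $a$, and its amplitudes are multiples of $Y$. These restrictions disappear in the diffusion limit, which reaches every mean and variance, but we give no rate of convergence for that limit.
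- The degenerate case $\tau_s=\tau$ is not treated.
- The firing rate and the transfer function (24) assume that a spike resets the current as well as the voltage. In [1] the current persists through the spike. Theorem 1 then still gives the law of each interval, conditional on its initial current. We have not obtained the stationary law of that current in closed form.

## Appendix A: The amplitude law

The positive stable variable $S$ has a positive density on $(0,\infty)$. Its negative moments are $\mathbb ES^{-s}=\Gamma(1+sb/a)/\Gamma(1+s)$ for $s\ge0$, as follows by integrating its Laplace transform against $u^{s-1}$. With $\varrho=b/(b-a)$ this gives

$$\mathbb EY^n=(b-a)^n\,\frac{\Gamma(1+\varrho n)}{\Gamma(1+\varrho n-n)}=n!\,(b-a)^n\binom{\varrho n}{n}.$$

In particular $\mathbb EY=b$ and $\mathbb EY^2=2b\gamma$. The binomial coefficients grow only exponentially, so $\mathbb Ee^{pY}$ is finite for small $p>0$. As $a/b\to0$ the moments of $Y/(b-a)$ tend to $n!$, which are the moments of the exponential law.

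Lagrange inversion gives the generalized binomial series [25]

$$\sum_{n\ge0}\binom{\varrho n}{n}s^n=\frac{B}{\varrho-(\varrho-1)B},\qquad B=1+sB^{\varrho},$$

valid for small $s$, with $B(0)=1$. The choice $B=e^{(b-a)t}$ corresponds to $s=(b-a)G(t)$. Hence, for $t$ near zero,

$$\mathbb Ee^{G(t)Y}=\frac{b-a}{be^{-(b-a)t}-a}=\frac{e^{-at}}{G'(t)} .$$

Both sides are real analytic on $(-\infty,0]$, which proves (3).
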